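\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Exponential Gap between Pool-Based and Stream-Based Active Learning with Binary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An active learner either chooses what to label from a stored pool, or decides on each example as it passes in a stream. The two settings have the same label complexity when the stream is unlimited. For binary classification, the largest previously known gap between them was a small polynomial in the number of unlabeled examples. In this paper, we show that on streams of polynomial length the gap in the number of \emph{labels} can be exponential. We construct a noiseless binary problem that is learned to error $\eps$ from a pool of size $\mathrm{poly}(1/\eps)$ with $O(\log^4(1/\eps))$ labels. On a stream of length $(1/\eps)^{\log(1/\eps)}$, every learner needs $\Omega(1/\eps)$ labels, which is the cost of passive learning. We also determine, within a factor $O(q)$, the stream length needed to emulate an arbitrary $q$-label pool algorithm with a larger label budget, exactly or approximately. These results answer two questions of Sabato and Hess (COLT 2016), on the value of extra labels and on the value of relaxing exact emulation.
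\end{abstract}

\maketitle

\section{Introduction}
Systems for spam filtering, surveillance and document classification see many more examples than they can afford to label. Active learning reduces this cost by letting the learner choose the examples that are sent to an annotator. In the \emph{pool-based} setting \cite{lewis}, the learner holds $m$ unlabeled examples and requests $q$ labels in any order. In the \emph{stream-based} setting \cite{cal}, an example can be labeled only before the next one appears.

It is natural to ask whether a guarantee proved for pools survives on a stream. Sabato and Hess \cite{sh16,sh18} showed that a stream algorithm can reproduce the output distribution of any pool algorithm with the same number of labels. Their stream is exponentially long in $q$, and they proved this to be necessary for exact emulation with exactly $q$ labels. They left open how the length falls when the label budget grows, and whether giving up exact equivalence permits shorter streams \cite[Conclusions]{sh16}.

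For learning, the most useful form of these questions grants both relaxations. The stream learner may use many more labels, and it need not imitate the pool learner at all, as long as it returns an accurate classifier. Is a stream of length $\mathrm{poly}(m)$ then enough? The known lower bound for binary classification does not exclude this. It applies when the two label budgets are equal, and it forces a stream of length at most about $m^{3/2}$. We show that the answer is no, even if the label budget is increased exponentially.

\paragraph{Contributions}
We study the tradeoff between the label budget and the length of the stream. The bounds count labels and examples, and place no limit on memory or computation.

\begin{itemize}[leftmargin=*]
\item For every small $\eps$ and every integer $s\ge2$, we construct a noiseless binary problem with a known marginal. A pool learner reaches error $\eps^2$ on it with $O(s^2\log^2(1/\eps))$ labels and $\widetilde O(s^2\eps^{-12})$ examples (Theorem~\ref{thm:pool}).

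\item On the same problem, a stream learner that sees $\eps^{-s}$ examples needs $\Omega(1/\eps)$ labels to reach error $\eps$ (Theorem~\ref{thm:stream}). This is tight, since $O(1/\eps)$ randomly chosen labels suffice. Pool access therefore gives an exponential saving where stream access gives only a constant factor.

\item For emulation of arbitrary pool algorithms with $Q$ labels, where $q\le Q\le m-2q$, we show that the optimal expected stream length is $m\binom{m}{q-1}/\binom{Q-1}{q-1}$ within a factor $O(q)$. The same holds for any fixed total variation error below one (Theorem~\ref{thm:emulate}).
\end{itemize}

\section{Related Work}
Several sharp label complexity bounds hold in both settings, including those for halfspaces under log-concave marginals \cite{balcanlong} and the minimax bounds of \cite{hy}, which do not restrict the number of unlabeled examples. The work in \cite{gonen} shows that a greedy pool learner can outperform the particular stream learner of \cite{cal}. A different comparison, between pools and membership queries, is the subject of \cite{sharma}.

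The closest work is \cite{sh16}. For exact emulation with exactly $q$ labels, it gives the upper bound $m^2(em/(q-1))^{q-1}$ and a lower bound of order $(m/(q^2\log 4q))^{(q-1)/2}$. For binary classification, it gives a problem on which a stream learner with the pool learner's $q$ labels needs $\Omega(qm/\log q)$ examples, where $m=\Omega(q^2\log q)$. It also shows that algorithms that greedily maximize a utility can be emulated on streams of length $O(qm)$ for $q\le m/2$. The journal version \cite{sh18} adds a model in which the stream is known in advance, and an upper bound for active learning. The known route to a short stream is to emulate a greedy learner, whose guarantee loses a factor in labels that grows with the logarithm of the number of possible labelings \cite{dasgupta,golovin}. Our class has VC dimension polynomial in $1/\eps$, and our result shows that some such dependence on the class is unavoidable.

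Our construction combines ideas from several areas. Singletons are a standard hard class for active learning \cite{dasgupta}. Short zero-sum relations in a pool are used for testing linearity in \cite{ahw}. Hiding an answer where only the stronger algorithm can read it is the cheat sheet method of \cite{abk}, and authentication is used to neutralize queries in \cite{ak}. Our table passes an encrypted and authenticated state through an untrusted user, as is done with stateless hardware tokens \cite{goyal}. Like the locking schemes of \cite{kpt}, it is unconditionally secure against a bounded number of probes. We analyze it by comparing transcript probabilities \cite{patarin}. Our emulator extends the rejection sampler of \cite{sh16}, and uses a version of the sample recycling in \cite{cdfs}.

\section{Problem Formulation}
A learning problem consists of a finite domain $\mathcal X$, a distribution $D$ on $\mathcal X$ and a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. All three are known to the learner. Examples are drawn independently from $D$, and their labels are given by an unknown target $h\in\mathcal H$. We write $[n]=\{1,\dots,n\}$, and $\log$ has base two.

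\subsection{Objective}
The error of a classifier $\hat h$ is $D\{x:\hat h(x)\ne h(x)\}$. A learner \emph{succeeds} if it returns a classifier with error at most $\eps$. Learners may be randomized, and $\hat h$ need not belong to $\mathcal H$.

We also consider the emulation objective of \cite{sh16}. There, labeled pairs are drawn independently from an unknown distribution on an arbitrary space $\mathcal X\times\mathcal Y$. A pool algorithm outputs the unordered collection of the $q$ pairs it selected, and a stream algorithm outputs $q$ of the pairs it labeled. The stream algorithm is a \emph{$\delta$-emulator} if, for every distribution, the two outputs are within total variation distance $\delta$.

\subsection{Sampling Methods}
\paragraph{Passive Sampling:} The learner receives the label of every example it draws.

\paragraph{Pool-Based Sampling:} The learner sees $m$ examples at once. It requests $q$ of their labels, one at a time, and each request may depend on the earlier answers.

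\paragraph{Stream-Based Sampling:} The learner sees $X_1,X_2,\dots$ in order, and may request the label of $X_t$ only before seeing $X_{t+1}$. It remembers everything and chooses when to stop. We denote the number of examples it sees by $\tau$ and the number of labels it requests by $\Lambda$.

\section{Label Budget--Stream Length Tradeoff}\label{sec:main}
We first define the learning problem and then analyze it under each sampling method. The last subsection treats emulation.

\subsection{The Learning Problem}\label{sec:problem}
The learner has to find a secret $\theta$, which takes order $1/\eps$ labels by direct search. A region of small mass offers a shortcut. Its labels store a program that reveals $\theta$ when given several tuples of correctly labeled vectors, each summing to zero. A pool contains such tuples. A stream learner must label all but one vector of a tuple before it sees the last, and then has to wait very long for that one.

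The difficulty is that the vectors must come from a space much larger than the pool, while the whole program must fit inside the pool. The program must also be able to check labels without disclosing them. We achieve this by letting the labels depend on a short secret hash, and by storing the program as an automaton with encrypted states.

Fix $\eps\in(0,1/256]$ and an integer $s\ge2$. Let $N$ be the power of two with $1/(4\eps)<N\le1/(2\eps)$, so that $N\ge128$. Set
\[
B=N^2,\qquad b=\log B,\qquad L=bs(s+1).
\]
Let $\F$ be the field with $B$ elements, written as $b$-bit strings, and regard $\{0,1\}$ as a subset of $\F$. The domain has three regions, and $D$ is uniform within each of them.

\paragraph{Main points (total mass $1-\eps^2$):} These are the elements of $[N]$. The target has a parameter $\theta\in[N]$, and $\theta$ is the only main point with label $1$. Each main point has mass greater than $\eps$, so a successful classifier is correct on all of them.

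\paragraph{Key points (total mass $\eps^2/2$):} These are the triples $(i,j,x)\in[b]\times[s]\times\F^s$. We call $i$ the \emph{group} and $(i,j)$ the \emph{type}. The target has parameters $w\in\F^s$ and $g_{ij}:\F\to\{0,1\}$, and
\[
h(i,j,x)=g_{ij}(\ip{w}{x}).
\]

A \emph{word} is an element of $\F^L$. It lists, for each type $(i,j)$ in lexicographic order, a vector $x_{ij}\in\F^s$ followed by a symbol $y_{ij}\in\F$. The word is \emph{accepted} if
\begin{equation}\label{eq:accept}
y_{ij}=h(i,j,x_{ij})\ \ \forall i,j,\qquad \Big\langle w,\sum_{j=1}^s x_{ij}\Big\rangle=0\ \ \forall i.
\end{equation}
An automaton checks \eqref{eq:accept} in one pass. Its states are the triples $(\alpha,\beta,\gamma)$ in the additive group $V=\F\times\F\times\F_2$, and it starts at $0$. On reading the $k$th coordinate $\sigma$ of $x_{ij}$, it adds $w_k\sigma$ to $\alpha$. On reading $y_{ij}$, it does the following in order:
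\begin{enumerate}[leftmargin=*]
\item it sets $\gamma=1$ if $y_{ij}\ne g_{ij}(\alpha)$;
\item it adds $\alpha$ to $\beta$ and resets $\alpha$ to $0$;
\item it sets $\gamma=1$ if $j=s$ and $\beta\ne0$.
\end{enumerate}
A word is accepted exactly when the final state has $\gamma=0$. Let $\varphi_t:V\times\F\to V$ be the transition at position $t\in[L]$, and let $v(u)$ be the state after a prefix $u$.

\paragraph{Table cells (total mass $\eps^2/2$):} A \emph{name} is a triple $\omega=(\kappa,c,\mu)$ in $\mathcal N=\F\times V\times\F$, written with $4b+1$ bits. We call $\kappa$ its \emph{tag}. For each $t\in[L]$, the target has three more parameters,
\[
E_t:\F\to V,\quad M_t:\F\times V\to\F,\quad R_t:\F\times V\times\F\to\F .
\]
They supply pads, authentication codes and new tags, respectively. At layer $t\ge1$, the name $(\kappa,c,\mu)$ is \emph{valid} if $\mu=M_t(\kappa,c)$, and it then \emph{encodes} the state $c-E_t(\kappa)$. At layer $0$, only the name $0$ is valid, and it encodes the state $0$.

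For $t\in\{0,\dots,L\}$, $\omega\in\mathcal N$ and $\sigma\in\F$, we define an \emph{entry} $T(t,\omega,\sigma)$ of $4b+1$ bits. It is zero if $\omega$ is not valid at layer $t$. Otherwise, let $\omega=(\kappa,c,\mu)$ encode the state $v$.
\begin{itemize}[leftmargin=*]
\item If $t<L$, the entry is the name $(\kappa',c',M_{t+1}(\kappa',c'))$, where
\[
\kappa'=R_{t+1}(\kappa,c,\sigma),\qquad c'=\varphi_{t+1}(v,\sigma)+E_{t+1}(\kappa').
\]
This name is valid at layer $t+1$ and encodes $\varphi_{t+1}(v,\sigma)$.
\item If $t=L$, the entry is the binary expansion of $\theta$ when $v$ has $\gamma=0$, and zero otherwise.
\end{itemize}
The third region consists of the \emph{cells} $(t,\omega,\sigma,k)$ with $k\in[4b+1]$. The label of a cell is the $k$th bit of $T(t,\omega,\sigma)$. The number of cells is
\[
C=2(L+1)(4b+1)B^5 .
\]

The class $\mathcal H$ consists of the labelings obtained from all choices of $(\theta,w,g,E,M,R)$. We denote this problem by $\mathcal P(\eps,s)$.

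\subsection{Passive Sampling}
A passive learner can wait for the positive main point.

\begin{proposition}\label{prop:passive}
On $\mathcal P(\eps,s)$, a passive learner with $\lceil3/\eps\rceil$ examples attains error at most $\eps^2$ with probability at least $0.95$.
\end{proposition}
\begin{proof}
The sample misses $\theta$ with probability at most $(1-\eps)^{3/\eps}\le e^{-3}$. Any member of $\mathcal H$ with the correct $\theta$ errs only outside the main region, on mass at most $\eps^2$.
\end{proof}

\subsection{Pool-Based Sampling}
The pool learner finds a zero-sum tuple in every group before it requests any label. It labels these tuples and feeds the resulting word through the table.

\begin{theorem}\label{thm:pool}
There is a pool learner for $\mathcal P(\eps,s)$ with
\[
q\le28\,s^2\log^2(1/\eps),\qquad m=O\big(s^2\eps^{-12}\log^3(s/\eps)\big)
\]
that, for every target, returns a member of $\mathcal H$ with error at most $\eps^2$ with probability at least $1-\eps$. The implied constant is absolute.
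\end{theorem}
\begin{proof}
See Appendix~\ref{app:pool}.
\end{proof}

\subsection{Stream-Based Sampling}
Our main theorem states that a stream learner cannot use the shortcut unless the stream is very long.

\begin{theorem}\label{thm:stream}
For every stream learner for $\mathcal P(\eps,s)$, there is a target on which
\begin{equation}\label{eq:main}
\PP\Big(\text{success},\ \ \Lambda\le\frac1{64\eps},\ \ \tau\le\eps^{-s}\Big)\le\frac1{10}.
\end{equation}
Hence a learner that succeeds with probability at least $1/2$ on every target has, on some target,
\[
\E[\Lambda]\ge\frac1{320\,\eps}\qquad\text{or}\qquad\E[\tau]\ge\frac{\eps^{-s}}5 .
\]
Conversely, there is a stream learner that succeeds almost surely with at most $28s^2\log^2(1/\eps)$ labels and $\E[\tau]\le\eps^{-O(s)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stream}.
\end{proof}

The proof uses the stream restriction only for key points. The lower bound therefore holds even if the learner may spend its labels on main points and cells of its own choosing at any time.

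\subsection{Emulation with Extra Labels}
We now allow an arbitrary pool algorithm, and give the stream algorithm $Q\ge q$ labels.

\begin{theorem}\label{thm:emulate}
Let $1\le q\le Q\le m-2q$, and let $\rho=\binom m{q-1}\big/\binom{Q-1}{q-1}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every pool algorithm with $m$ examples and $q$ labels has a $0$-emulator with $\Lambda\le Q$ and $\E[\tau]\le4m\rho$ under every distribution.
\item There are such a pool algorithm and a distribution under which, for every $\delta\in[0,1)$, every $\delta$-emulator with $\Lambda\le Q$ satisfies
\[
\E[\tau]\ge(1-\sqrt\delta)^2\,\frac{m-q+1}{q}\,\rho .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:emulate}.
\end{proof}

Since $q\le m/3$, the two bounds differ by a factor of at most $6q/(1-\sqrt\delta)^2$. For fixed $q$ and $\delta$, the optimal length is $\Theta(m^q/Q^{q-1})$. It decreases smoothly with $Q$, as anticipated in \cite{sh16}. However, $\rho\ge(m/Q)^{q-1}$, so the length is still exponential in $q$ when $Q=m/2$.

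\section{Size of the Gap}
The exponent of $1/\eps$ in the pool size does not depend on $s$, whereas the exponent in the stream length is $s$. Table~\ref{tab:gap} compares three choices of $s$ with the earlier separation. The choice $s=\lceil\log(1/\eps)\rceil$ gives the following statement.

\begin{corollary}\label{cor:gap}
For arbitrarily large $m$, there is a noiseless binary problem that is learned from a pool of size $m$ with $O(\log^4m)$ labels, with probability $1-o(1)$, and has the following property. Every stream learner that succeeds with probability at least $1/2$ on all targets has, on some target,
\[
\E[\Lambda]=\Omega(m^{1/13})\qquad\text{or}\qquad\E[\tau]\ge m^{\Omega(\log m)}.
\]
\end{corollary}
\begin{proof}
For this $s$, the pool of Appendix~\ref{app:pool} satisfies $1/\eps\le m=O(\eps^{-13})$. Apply Theorems~\ref{thm:pool} and~\ref{thm:stream}.
\end{proof}

Any pool learner with $\mathrm{polylog}(m)$ labels can be emulated on a stream of length $m^{\mathrm{polylog}(m)}$, by \cite{sh16} or Theorem~\ref{thm:emulate}(a). Corollary~\ref{cor:gap} shows that this quasi-polynomial length cannot be made polynomial, even when the only requirement is to learn.

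\begin{table}
\caption{Separations for binary classification. A stream learner with the stated number of labels needs the stated length.}
\label{tab:gap}
\centering
\resizebox{\linewidth}{!}{%
\begin{tabular}{lcccc}
\toprule
& Pool size & Pool labels & Stream labels & Stream length\\
\midrule
\cite{sh16} & $m$ & $q=\widetilde O(\sqrt m)$ & $q$ & $\Omega(qm/\log q)$\\
\midrule
$s$ constant & $O(\eps^{-13})$ & $O(\log^2\frac1\eps)$ & $1/(64\eps)$ & $\eps^{-s}$\\
$s=\lceil\log\frac1\eps\rceil$ & $O(\eps^{-13})$ & $O(\log^4\frac1\eps)$ & $1/(64\eps)$ & $\eps^{-\log(1/\eps)}$\\
$s=\lceil\eps^{-1/10}\rceil$ & $O(\eps^{-13})$ & $\widetilde O(\eps^{-1/5})$ & $1/(64\eps)$ & $\exp(\eps^{-1/10})$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Conclusions}
We have shown that the freedom to return to an earlier example can reduce the number of binary labels exponentially, compared with any learner on a stream of polynomial length. We have also characterized, within a factor $O(q)$, what extra labels and approximation are worth for general emulation. Our hard class depends on $\eps$ and is built for the purpose, and its pool learner uses exhaustive search. Whether natural classes or efficient learners show a similar gap remains open. So does the exact worst-case length for learning with $\mathrm{poly}(q)$ binary labels, for which our examples give $2^{\Omega(\sqrt q)}$ and emulation gives $m^{O(q)}$.

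\appendix

\section{Sums of Uniform Random Variables}
We use two standard facts.

\begin{proposition}\label{prop:sums}
Take independent uniform elements of $\F^s$, or of $\mathbb R/\mathbb Z$. Their sums over distinct nonempty index sets are uniform and pairwise independent.
\end{proposition}
\begin{proof}
Of two distinct index sets, one contains an index missing from the other. Its sum is uniform conditionally on all the remaining elements, and these determine the other sum.
\end{proof}

\begin{proposition}\label{prop:second}
If $Z$ is a sum of pairwise independent indicators and $\E Z=\lambda>0$, then $\PP(Z=0)\le1/(1+\lambda)$.
\end{proposition}
\begin{proof}
We have $\E Z^2\le\lambda+\lambda^2$, and $\PP(Z>0)\ge\lambda^2/\E Z^2$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:pool}}\label{app:pool}
Let $m=\lceil2C\eps^{-2}\ln(CB)\rceil$. Since $C=O(b^2s^2B^5)$ and $B\le\eps^{-2}$, this has the stated order. We claim that the pool has the following three properties with probability at least $1-3/B$.

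\emph{Every cell appears.} Each cell has mass $\eps^2/(2C)$. Some cell is missing with probability at most $C\exp(-m\eps^2/(2C))\le1/B$.

\emph{Every type appears at least $B^2$ times.} The count of a type is binomial with mean
\[
\lambda=\frac{m\eps^2}{2bs}\ge\frac{C}{bs}\ge8bsB^5 .
\]
By Chebyshev's inequality, it is below $\lambda/2$ with probability at most $4/\lambda$. A union bound over the $bs$ types gives at most $1/B$.

\emph{Every group contains a zero-sum tuple.} Condition on the regions and types of all pool examples, and suppose that the previous property holds. The vectors of the key points are then independent and uniform. Fix a group $i$ and keep the first $B^2$ examples of each of its types. There are $B^{2s}$ ways to choose one example of each type. By Proposition~\ref{prop:sums}, the events that the chosen vectors sum to zero are pairwise independent, and each has probability $B^{-s}$. By Proposition~\ref{prop:second}, none occurs with probability at most $B^{-s}$. A union bound over the groups gives $bB^{-s}\le1/B$.

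This proves the claim, and $3/B<48\eps^2\le\eps$.

When the properties hold, the learner chooses key points $(i,j,x_{ij})$ from the pool with $\sum_jx_{ij}=0$ for every $i$. It requests their labels $y_{ij}$ and forms the word $u=(u_1,\dots,u_L)$, which satisfies \eqref{eq:accept}. Starting from $\omega_0=0$, it reads
\[
\omega_{t+1}=T(t,\omega_t,u_{t+1}),\qquad t=0,\dots,L-1,
\]
by labeling the $4b+1$ cells of each entry. By induction, $\omega_t$ is valid at layer $t$ and encodes $v(u_1\cdots u_t)$. The entry $T(L,\omega_L,0)$ is therefore the expansion of $\theta$. The learner reads it and returns any member of $\mathcal H$ with this $\theta$, which has error at most $\eps^2$.

Using $b\ge14$, $s\ge2$ and $b\le2\log(1/\eps)$, the number of labels is
\[
bs+(L+1)(4b+1)\le7b^2s^2\le28s^2\log^2(1/\eps).
\]

\section{Proof of Theorem~\ref{thm:stream}}\label{app:stream}
Let $Q=N/16$, which exceeds $1/(64\eps)$, and let $n=\lfloor\eps^{-s}\rfloor$. If the learner is about to exceed $Q$ labels or $n$ examples, we stop it and return the zero classifier. We draw the parameters $\theta,w,g,E,M,R$ independently and uniformly. To prove \eqref{eq:main}, it suffices to show that the truncated learner succeeds with probability at most $1/10$ on this random target.

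Let $\xi$ consist of $X_1,\dots,X_n$ and the learner's internal randomness. It is independent of the target. Given $\xi$, the learner is a deterministic procedure that makes at most $Q$ queries. We regard a request for a cell as a query for its whole entry, of which the learner uses one bit. The \emph{transcript} is the sequence of queries and answers. Together with $\xi$, it determines the output.

\subsection{A Reference Experiment}
We compare the real experiment with one in which the answers do not depend on any target. The responder keeps a \emph{list} of triples $(t,\omega,u)$, where $\omega$ is a name and $u\in\F^t$ is a prefix. Initially the list holds only $(0,0,\emptyset)$. A repeated query receives its previous answer. New queries are answered as follows.
\begin{itemize}[leftmargin=*]
\item A main point receives $0$.
\item A key point receives an independent fair bit.
\item Consider an entry $(t,\omega,\sigma)$ with $t<L$ for which some $(t,\omega,u)$ is on the list, and take the first such $u$. The responder \emph{draws} a uniform name $\omega'\in\mathcal N$, returns it, and adds $(t+1,\omega',u\sigma)$ to the list.
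\item Every other entry receives zero.
\end{itemize}
We write $\PP_0$ for probabilities in this experiment. A transcript is \emph{good} if it satisfies two conditions.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item There is no group $i$ with labeled key points $(i,1,x_1),\dots,(i,s,x_s)$ such that $\sum_jx_j=0$.
\item The tag of each drawn name differs from the tags of all names drawn before it, and from the tags of all names in the queries made up to that moment.
\end{enumerate}

\begin{lemma}\label{lem:good}
$\PP_0(\text{the transcript is not good})\le1/N+Q^2/B$.
\end{lemma}
\begin{proof}
If (G1) fails, there is a time $t\le n$ at which $X_t$ completes a zero-sum tuple with $s-1$ points labeled earlier. In the reference experiment, $X_t$ is independent of everything that happened before time $t$. Given this past and the type of $X_t$, at most $Q^{s-1}$ of the $B^s$ equally likely vectors complete a tuple. Since $\eps^{-1}<4N$ and $s\ge2$, condition (G1) fails with probability at most
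\[
\frac{nQ^{s-1}}{B^s}\le\frac{(4N)^s(N/16)^{s-1}}{N^{2s}}=\frac{16}{4^sN}\le\frac1N .
\]
A name drawn at the $k$th query has a uniform tag, which must avoid at most $2k-1$ values. Hence (G2) fails with probability at most $\sum_{k\le Q}(2k-1)/B=Q^2/B$.
\end{proof}

\subsection{Good Transcripts in the Real Experiment}
\begin{lemma}\label{lem:ratio}
Fix $\xi$, a good transcript $z$ with $\PP_0(z\mid\xi)>0$, and a value of $\theta$ that is not among the main points queried in $z$. Then
\[
\PP(z\mid\xi,\theta)\ge\Big(1-\frac{Q^2+2Q}{B}\Big)\PP_0(z\mid\xi).
\]
\end{lemma}
\begin{proof}
The transcript determines the list. Let $a$ be the number of distinct key points labeled in $z$, and let $d$ be the number of drawn names. Then $a+d\le Q$ and
\[
\PP_0(z\mid\xi)=2^{-a}|\mathcal N|^{-d}.
\]
Let $W$ be the set of words of full length $L$ on the list, so that $|W|\le d$. The real transcript equals $z$ whenever the target gives the answers recorded in $z$. It does so on main points by the choice of $\theta$. We treat key points and entries in turn.

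\emph{Step 1: key points.} Let $\mathcal E$ be the event that the $a$ key points have the labels recorded in $z$ and that no word in $W$ is accepted. It depends only on $(w,g)$. We show that
\begin{equation}\label{eq:step1}
\PP(\mathcal E)\ge2^{-a}(1-Q^2/B)(1-Q/B).
\end{equation}
Call a word \emph{balanced} if $\sum_jx_{ij}=0$ for every $i$. By (G1), every group $i$ of a balanced word contains a key point $(i,j,x_{ij})$ that is not labeled in $z$. For each balanced word in $W$, \emph{mark} one such point in each group. Now collect the following nonzero vectors of $\F^s$:
\begin{itemize}[leftmargin=*]
\item the difference of any two distinct labeled points of the same type;
\item one nonzero group sum from each unbalanced word in $W$;
\item the difference of any marked point and any labeled point of the same type.
\end{itemize}
The marked points of a word have distinct types, so a balanced word contributes at most $a$ vectors. The total is at most $\binom a2+d\max\{a,1\}\le Q^2$. The vectors are fixed by $z$, and each is orthogonal to $w$ with probability $1/B$. With probability at least $1-Q^2/B$, none of them is orthogonal to $w$. Fix such a $w$.

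Every unbalanced word in $W$ now violates \eqref{eq:accept}. The labeled points evaluate $g$ at $a$ distinct arguments $(i,j,\ip wx)$, so their labels agree with $z$ with probability $2^{-a}$. The marked points of a balanced word evaluate $g$ at $b$ arguments that differ from each other and from those $a$. Conditionally on the labels agreeing with $z$, that word is therefore accepted with probability at most $2^{-b}=1/B$. A union bound over $W$ gives \eqref{eq:step1}.

\emph{Step 2: entries.} Fix $(w,g)\in\mathcal E$. This fixes the automaton, while $E$, $M$ and $R$ remain uniform. Suppose that the name $(\kappa',c',\mu')$ was drawn in answer to $(t,\omega,\sigma)$, where $\omega=(\kappa,c,\mu)$ is listed with prefix $u$. For each such draw, impose the conditions
\begin{equation}\label{eq:constraints}
\begin{aligned}
R_{t+1}(\kappa,c,\sigma)&=\kappa',\\
E_{t+1}(\kappa')&=c'-v(u\sigma),\\
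M_{t+1}(\kappa',c')&=\mu' .
\end{aligned}
\end{equation}
By (G2), drawn names have distinct tags, so the conditions on $E$ and $M$ concern distinct arguments. For the same reason, $(t,\kappa)$ determines the listed name $\omega$. Different draws answer different queries, so the conditions on $R$ also concern distinct arguments. All the conditions therefore hold with probability
\[
(B\cdot|V|\cdot B)^{-d}=|\mathcal N|^{-d}.
\]

Condition on \eqref{eq:constraints}. For every listed triple $(t,\omega,u)$, the name $\omega$ is valid at layer $t$ and encodes $v(u)$. Consider a query $(t,\omega,\sigma)$ whose name was listed at layer $t$ when the query was first made. If $t<L$, the real entry equals the drawn name, by \eqref{eq:constraints} and the definition of $T$. If $t=L$, the real entry is zero, since $u\in W$ is not accepted. Both answers agree with $z$.

It remains to consider a query $(t,\omega,\sigma)$ whose name $\omega=(\kappa,c,\mu)$ was not listed at layer $t$ when the query was first made. Its answer in $z$ is zero, so it is enough that $\omega$ is invalid at layer $t$. There are three cases.
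\begin{itemize}[leftmargin=*]
\item If $t=0$, then $\omega\ne0$, so it is invalid.
\item Suppose that $t\ge1$ and $M_t(\kappa,c)$ is fixed by \eqref{eq:constraints}. Then a name $(\kappa,c,\mu')$ was drawn for layer $t$. By (G2), it was drawn before this query, so it was already listed. Hence $\mu\ne\mu'=M_t(\kappa,c)$, and $\omega$ is invalid.
\item Otherwise $M_t(\kappa,c)$ is still uniform, and $\omega$ is valid with probability $1/B$.
\end{itemize}
By a union bound, all entries agree with $z$ with probability at least $|\mathcal N|^{-d}(1-Q/B)$. Multiplying by \eqref{eq:step1} proves the lemma.
\end{proof}

\subsection{Completing the Proof}
A successful classifier is correct on every main point. The output determined by $(\xi,z)$ can therefore succeed for at most one value of $\theta$. So at least $N-Q-1$ values of $\theta$ are not queried in $z$ and make the learner fail. We sum Lemma~\ref{lem:ratio} over these values and over good transcripts, average over $\xi$, and apply Lemma~\ref{lem:good}. The probability of failure is at least
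\[
\Big(1-\frac{Q+1}N\Big)\Big(1-\frac{Q^2+2Q}B\Big)\Big(1-\frac1N-\frac{Q^2}B\Big).
\]
With $Q=N/16$, $B=N^2$ and $N\ge128$, the probability of success is at most
\[
\frac{Q+2}N+\frac{2Q^2+2Q}B\le\frac1{16}+\frac1{64}+\frac1{128}+\frac1{1024}<\frac1{10}.
\]
Some fixed target does no better than this average, which proves \eqref{eq:main}.

If the original learner succeeds on that target with probability at least $1/2$, then
\[
\PP\big(\Lambda>1/(64\eps)\big)+\PP(\tau>\eps^{-s})\ge2/5.
\]
One of the two terms is at least $1/5$, and the bound on the expectations follows.

For the converse, run the learner of Appendix~\ref{app:pool} with $x_{ij}=0$ for all $i,j$, and wait on the stream for each point that it wants to label. There are at most $7b^2s^2$ such points, and each has mass at least $\eps^2/(2\max\{bsB^s,C\})$. The expected total wait is $\eps^{-O(s)}$.

\section{Proof of Theorem~\ref{thm:emulate}}\label{app:emulate}
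\subsection{Upper Bound}
The following lemma extends the procedure of \cite{cdfs} for selecting a maximum to an arbitrary selection rule.

\begin{lemma}\label{lem:choice}
Let $\Phi$ be a randomized procedure that takes $k\ge1$ unlabeled examples and returns a position $I\in[k]$. There is a stream procedure that requests no labels, sees $2k-1$ examples in expectation, and stops with a sample $Z$ and a run of $\Phi$ on $Z$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the sample and the run have the same joint law as an i.i.d.\ sample and a run of $\Phi$ on it;
\item $Z_I$ is the current example of the stream.
\end{enumerate}
\end{lemma}
\begin{proof}
Store the first $k-1$ examples. When a new example arrives, shuffle it uniformly with the stored ones to form $Z$, and let $J$ be its position. Run $\Phi$ on $Z$ and stop if $I=J$. Otherwise store $Z_1,\dots,Z_{k-1}$ and continue.

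Suppose that the stored examples are i.i.d.\ conditionally on the current round being reached. Then $Z$ is i.i.d., and $J$ is uniform and independent of $Z$ and of the run. The event $I=J$ thus has probability $1/k$ and is independent of $Z$ and the run. Their joint law is unchanged by conditioning on this event or on its complement. This proves (i) and carries the supposition to the next round. The expected number of rounds is $k$.
\end{proof}

We may assume that the pool algorithm first shuffles its input, since this does not change the law of its output. Let $r=Q-q$.

\emph{An enlarged selection.} Run the algorithm on an i.i.d.\ pool, and let $A_i$ be the set of indices selected in its first $i$ rounds. Let $S_0$ be an independent uniform $r$-subset of $[m]$. Form $S_{i+1}$ from $S_i$ by adding the index selected in round $i+1$ if it lies outside $S_i$, and a uniform index outside $S_i$ otherwise. Given the pool and the run, the law of $S_i$ is invariant under permutations that fix $A_i$ pointwise. Hence $S_i$ is uniform among the $\binom{m-i}r$ sets of size $r+i$ that contain $A_i$.

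Reorder the pool so that $S_i$ comes first, with each of the two parts in random order. All $\binom m{r+i}$ values of $S_i$ contribute equally by symmetry. Relative to an i.i.d.\ pool and its run, the reordered pool and run therefore have density
\begin{equation}\label{eq:density}
\rho_i\,\mathbf 1\{A_i\subseteq[r+i]\},\qquad \rho_i=\frac{\binom m{r+i}}{\binom{m-i}r}=\frac{\binom mi}{\binom{r+i}i}.
\end{equation}
Let $P_i$ be the first $r+i$ labeled pairs of the reordered pool, and let $k_i=m-r-i$. For a sequence $z$ of $r+i$ labeled pairs, run the algorithm on $z$ followed by $k_i$ fresh examples. Say that the run \emph{passes} if its first $i$ selections lie in $z$, and let $p_i(z)$ be the probability of passing. By \eqref{eq:density}, $P_i$ has density $\rho_ip_i$ relative to i.i.d.\ pairs, so
\begin{equation}\label{eq:trials}
\E[1/p_i(P_i)]\le\rho_i .
\end{equation}
Also by \eqref{eq:density}, given $P_i=z$, the rest of the pool and the run are distributed as fresh ones conditioned on passing.

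\emph{The emulator.} Label the first $r$ examples, which have the law of $P_0$. At stage $i=0,\dots,q-1$, the emulator holds a labeled sequence $z$. Define $\Phi$ on $k_i$ examples $Z$ by running the pool algorithm on $(z,Z)$ until it selects outside $z$ or makes its $(i+1)$th selection. This needs only the labels in $z$. If the run passes and its $(i+1)$th selection lies in $Z$, let $I$ be that position. Otherwise let $I$ be uniform.

Apply Lemma~\ref{lem:choice} repeatedly, on fresh examples, until the returned run passes. Then label the current example, add it to $z$, and shuffle $z$. This is rejection sampling from the conditional law described above. In both the pool and the stream, the added example was chosen without reading its label, so that label has the same conditional law. By induction, $z$ has the law of $P_i$ at stage $i$. At the last stage, all $q$ selections of the passing run are labeled, and they have the law of the pool algorithm's output. The emulator returns them, having used $r+q=Q$ labels.

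\emph{The length.} By Lemma~\ref{lem:choice}, Wald's identity and \eqref{eq:trials},
\[
\E[\tau]\le r+2\sum_{i=0}^{q-1}k_i\rho_i .
\]
We have $\rho_0=1$, $\rho_{q-1}=\rho$ and
\[
(r+i+1)(\rho_{i+1}-\rho_i)=(m-r-2i-1)\rho_i .
\]
For $i\le q-2$, the assumption $m-r\ge3q$ gives $k_i\le2(m-r-2i-1)$, and hence $k_i\rho_i\le2(Q-1)(\rho_{i+1}-\rho_i)$. Summing and using $r\le Q-1$,
\[
\E[\tau]\le r+4(Q-1)(\rho-1)+2(m-Q+1)\rho\le4m\rho .
\]

\subsection{Lower Bound}
An exact emulator is a $\delta$-emulator for every $\delta>0$, so by continuity we may assume that $\delta>0$. Let the examples be uniform on $[0,1)$, with constant labels. The pool algorithm selects the $q$ examples whose sum has the smallest fractional part.

Put $K=\binom mq$ and $\lambda=\sqrt\delta/(1-\sqrt\delta)$. Call $q$ examples \emph{light} if the fractional part of their sum is below $\lambda/K$. The output of the pool algorithm is light with probability at least $\lambda/(1+\lambda)=\sqrt\delta$. This is trivial if $\lambda\ge K$, and follows from Propositions~\ref{prop:sums} and~\ref{prop:second} otherwise. The output of a $\delta$-emulator is therefore light with probability at least $\sqrt\delta-\delta$.

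If the emulator's output is light, its latest example $X_t$ completes a light set with $q-1$ out of at most $Q-1$ examples labeled earlier. Given the past, this has probability at most $\binom{Q-1}{q-1}\lambda/K$. The event $\tau\ge t$ is determined before $X_t$ is seen, so summing over $t$ gives
\[
\sqrt\delta-\delta\le\E[\tau]\binom{Q-1}{q-1}\frac\lambda K .
\]
Finally, $(\sqrt\delta-\delta)/\lambda=(1-\sqrt\delta)^2$ and $K=\frac{m-q+1}q\binom m{q-1}$, which proves (b).

\end{document}
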